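# How Many Releases Does a Fairness Certificate Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise lets an organization certify from a finite sample that no user of its data representation can exceed a demographic disparity $\delta$. The certificate covers one draw of the noise, but a user who sees the same individual several times can combine the draws. This paper asks how many releases it takes, in the worst case, for the disparity to reach $1/2$. Our main result concerns all additive noises in $\mathbb R^d$ that keep the $\chi^2$ mutual information bounded. Up to logarithmic factors, the largest achievable number of releases is $\delta^{-4/3}$ for $d=1$, $\delta^{-1}$ for $d=2,3$, and $\delta^{-4/d}$ for $d\ge4$. A Gaussian noise with a random variance attains it. Gaussian noise with a fixed variance survives only polylogarithmically many releases. We determine that number up to a universal constant, jointly in $\delta$, the dimension and the signal-to-noise ratio.

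## 1 Introduction

A **data controller** who shares data with **data processors** needs a fairness guarantee that holds whatever they compute. Gitiaux and Rangwala [1] obtain one by releasing $Z=t(X)+\xi$, where $t$ encodes the features $X$ and $\xi$ is additive Gaussian white noise (AWGN). The noise bounds the $\chi^2$ mutual information between $X$ and $Z$. As a result, $n$ samples determine the largest demographic disparity of any classifier of $Z$ to within $O(n^{-1/2})$.

This certificate concerns a single draw of $\xi$. If the encoder is run again on the same individual, or if processors pool independently generated copies, a classifier sees
$$t(X)+\xi_1,\ \dots,\ t(X)+\xi_N .$$
The copies are dependent given the sensitive attribute, because they share $t(X)$, so their disparities need not add. *This paper asks how many releases a certificate survives, and which noise makes it last longest.*

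We call this number the lifetime of the certificate. Section 2 bounds the lifetime for every additive noise that meets the $\chi^2$ condition of [1], and gives a noise that matches the bound up to logarithms in every dimension. This answers, for one criterion, the call in the conclusion of [1] for a comparison of mechanisms that bound the $\chi^2$ mutual information. Section 3 finds the lifetime under AWGN up to a universal constant and describes how the disparity grows until then.

**Related work.** Finite-sample guarantees for smoothed distributions [1, 2, 3] and for finite-valued fair encoders [4] concern one release. Differential privacy has an exact composition theorem [5], but its hypothesis constrains pairs of inputs, whereas a fairness certificate compares only two mixtures. It is known that fairness and distributional privacy can fail under composition [6, 7], and that averaging defeats repeated noise [8]. Wiretap codes [9] show that a message can be hidden at one Gaussian noise level and readable at a lower one when the dimension and total power grow. To our knowledge, neither the optimal lifetime over noises nor matching bounds on the Gaussian lifetime have been obtained before.

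The closest technical results are reverse inequalities for smoothed distributions. Calmon, Polyanskiy and Wu [10] prove deconvolution bounds from total variation. Teh and Polyanskiy [11] compare Poisson and Gaussian channels by complex interpolation. Jung and Gao [12] compare total variation and Hellinger distance at one Gaussian noise level, using Hermite truncation and a comparison of polynomial norms. Section 3 borrows the methods of [11, 12], together with moment matching [13].

That rough noise is easier to deconvolve than smooth noise is classical [14]. Here roughness also has two costs: it increases the $\chi^2$ information, and it helps a processor locate $t(X)$. Our optimal noise is a logarithmic modification of the variance-gamma law [15], whose density is a Bessel kernel [16]. Its analysis uses standard facts about Hellinger distance in location families [17].

## 2 Certifying Repeated Releases

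### 2.1 Background

Let $S\in\{0,1\}$ be the sensitive attribute. The encoder $t$ takes values in the Euclidean ball $B_R\subset\mathbb R^d$ of radius $R>0$. The noises $\xi_1,\xi_2,\dots$ are independent of each other and of $(X,S)$, and have a common law $\nu$. The $j$-th release is $Z_j=t(X)+\xi_j$.

**Definition 2.1 (Disparity of $N$ releases).**
$$\Delta_N=\sup_{f:(\mathbb R^d)^N\to\{0,1\}}\big|E[f(Z_1,\dots,Z_N)\mid S=1]-E[f(Z_1,\dots,Z_N)\mid S=0]\big| .$$

Thus $\Delta_1\le\delta$ is the $\delta$-demographic parity certificate of [1].

Let $P_s$ be the law of $t(X)$ given $S=s$, let $\mu=(P_1-P_0)/2$, and let $\nu_x$ be the law of $x+\xi$. Writing $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities, we have
$$\Delta_N=\Delta_N(\mu)=\Big\|\int\nu_x^{\otimes N}\,\mu(dx)\Big\|. \tag{1}$$

Call a signed measure $\mu$ on $B_R$ *admissible* if it has total mass zero and $\|\mu\|\le1$. These are exactly the measures that arise above. Indeed, we can take $P_1$ and $P_0$ to be $2\mu^+$ and $2\mu^-$, each completed by a mass $1-\|\mu\|$ at the origin.

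**Definition 2.2 (Lifetime of a certificate).** Let
$$\Psi_N(\delta)=\sup\{\Delta_N(\mu):\ \mu\text{ admissible},\ \Delta_1(\mu)\le\delta\}.$$
The lifetime of a $\delta$-certificate is $N^*(\delta)=\min\{N\ge1:\Psi_N(\delta)\ge1/2\}$.

The quantity $\Psi_N(\delta)$ is the best guarantee on $N$ releases that follows from the certificate alone. At disparity $1/2$, a processor can predict $S$ with balanced error rate $1/4$.

**Definition 2.3 ($\chi^2$-bounded noise).** The noise is $\chi^2$-bounded if
$$K=1+\sup I_{\chi^2}(Y,Y+\xi)<\infty,$$
where the supremum is over all laws of $Y$ on $B_R$.

This is the condition under which [1] obtains distribution-free certificates at rate $n^{-1/2}$. When $\nu$ has a density $p$,
$$1+I_{\chi^2}(Y,Y+\xi)=\int\frac{E\,p(z-Y)^2}{E\,p(z-Y)}\,dz. \tag{2}$$

Our results are stated in terms of the exponent
$$a_d=\begin{cases}3/4,& d=1,\\ 1,& d=2,3,\\ d/4,& d\ge4.\end{cases}$$
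Throughout, $0<\delta\le1/3$ and $L=\log(1/\delta)$.

### 2.2 A Limit for Every Noise

The first result assumes no symmetry, smoothness or moment condition on the noise.

**Theorem 2.1.** *For every $\chi^2$-bounded noise $\nu$ on $\mathbb R^d$, there is a constant $C=C(\nu,d,R)$ such that*
$$N^*(\delta)\le C\,\delta^{-1/a_d}L^2 .$$
*For $d\ne2$, the factor $L^2$ can be replaced by $L$.*

The exponent comes from two ways of hiding $S$. Whatever the noise, about $\varepsilon^{-2}$ releases suffice to tell apart about $\varepsilon^{-d}$ points of the ball. If these points are assigned to the two groups at random, the $\chi^2$ condition forces the disparity of one release down to $\varepsilon^{d/2}$. If each point is also paired with a neighbour from the other group, a second cancellation gives about $\varepsilon^{1+d/2}+\varepsilon^2$. The smaller of the two bounds has order $\varepsilon^{2a_d}$.

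### 2.3 A Noise That Attains the Limit

Let $\mathrm{Gamma}(a)$ be the gamma law with shape $a$ and unit scale. Draw
$$T\sim\mathrm{Gamma}(2),\qquad V\mid T\sim\mathrm{Gamma}(a_d+T),\qquad \xi\mid V\sim\mathcal N(0,\kappa^2VI_d). \tag{3}$$
All three variables are drawn afresh for each release, and $T$ and $V$ are not disclosed. The covariance of $\xi$ is $\kappa^2(a_d+2)I_d$, so $\kappa>0$ can be set to meet any noise budget.

**Theorem 2.2.** *The noise (3) is $\chi^2$-bounded. There are constants $c,C>0$, depending only on $d$ and $R/\kappa$, such that for every admissible $\mu$, every $N\ge1$ and every $\eta\in(0,1)$,*
$$\Delta_N\le\eta+C\Big(\frac N{\eta^2}\Big)^{a_d}\log^2\Big(\frac{2N}\eta\Big)\,\Delta_1. \tag{4}$$
*Consequently, $N^*(\delta)\ge c\,(\delta L^2)^{-1/a_d}$.*

The density of this noise is singular at the origin, so that one release reflects fine differences between the groups. The singularity is just mild enough for both the $\chi^2$ information and the Fisher information to stay finite. Theorems 2.1 and 2.2 together give the optimal exponent.

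**Corollary 2.1.** *Every $\chi^2$-bounded noise satisfies*
$$\limsup_{\delta\to0}\frac{\log N^*(\delta)}{\log(1/\delta)}\le\begin{cases}4/3,&d=1,\\ \min(1,4/d),&d\ge2.\end{cases}$$
*For the noise (3), the limit exists and equals the right-hand side.*

## 3 Repeated Releases under Gaussian Noise

### 3.1 Growth of the Disparity

Let $\nu=\mathcal N(0,\sigma^2I_d)$, and assume that the signal-to-noise ratio $\rho=R/\sigma$ is at least $1$. Define $\ell$ and $N_0$ by
$$\Big(2+\frac{\ell}{\rho^2}\Big)^{\ell}=\frac1\delta,\qquad N_0=1+\frac\ell{\rho^2}.$$
Then $\ell\ge1$, $\delta=(1+N_0)^{-\ell}$ and $\ell\asymp L/\log(2+L/\rho^2)$. Here $\asymp$ denotes equality up to universal constant factors.

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for all $d\ge1$, $\rho\ge1$ and $\delta\le1/3$:*

*(i) if $1\le N\le N_0$, then $(cN)^\ell\delta\le\Psi_N(\delta)\le(CN)^\ell\delta$;*

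*(ii) if $N_0\le N\le cN_0\ell/d$, then $e^{-C\ell N_0/N}\le\Psi_N(\delta)\le e^{-c\ell N_0/N}$;*

*(iii) if $N\ge CN_0(1+\ell/d)$, then $\Psi_N(\delta)\ge1-2^{-\min(d,\ell)}$.*

The certificate behaves like a promise that the two groups share about $2\ell$ moments. In the first phase, the disparity grows like $N^\ell$ in every dimension. The second phase exists only when $d$ is small compared with $\ell$. In the third, the processor can resolve more points than there are moment constraints.

### 3.2 Lifetime of a Gaussian Certificate

**Corollary 3.1.** *Uniformly over $d\ge1$, $\rho\ge1$ and $\delta\le1/3$,*
$$N^*(\delta)\asymp\Big(1+\frac\ell{\rho^2}\Big)\Big(1+\frac\ell d\Big).$$

**Examples:**

| Regime | Order of the AWGN lifetime |
|---|---|
| $L\le\min(d,\rho^2)$ | $1$ |
| $d\le L\le\rho^2$ | $L/d$ |
| $\rho$ fixed, $d\ge L$, $\delta\to0$ | $L/\log L$ |
| $\rho$ and $d$ fixed, $\delta\to0$ | $(L/\log L)^2$ |

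For fixed $d$ and $\rho$, guaranteeing $N$ Gaussian releases therefore requires a certificate of size $\exp(-\Theta(\sqrt N\log N))$. With the noise (3) at the same covariance, a certificate of order $N^{-a_d}/\log^2N$ suffices.

## 4 Conclusion

Two noises can both give certificates at rate $n^{-1/2}$ and still differ greatly in how many releases those certificates cover. The lifetime is polylogarithmic in $1/\delta$ under AWGN. Randomizing the variance makes it polynomial, with the best exponent available to any $\chi^2$-bounded additive noise.

These results describe what follows from a one-release certificate in the worst case. A controller who stores and reuses one draw per individual avoids the loss, and one who knows $N$ in advance can try to certify $\Delta_N$ directly. The constants in Section 2 depend on $d$, and $\delta^{-4/d}=e^{4L/d}$ is large only when $L$ is large compared with $d$. The exact logarithmic factors in Section 2, and the best noise when $d$ grows with $L$, remain open.

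## 5 Appendix - Proofs of Results

We write $[x]$ for the unit mass at $x$, $G$ for a standard Gaussian vector, $\varphi_v$ for the density of $\mathcal N(0,vI_d)$, and $\hat\mu(\omega)=\int e^{i\langle\omega,x\rangle}\mu(dx)$. Constants $c,C$ may change from line to line, with the dependence allowed in the statement being proved.

For a noise with density $p$, put
$$p_x=p(\cdot-x),\qquad\psi_x=\sqrt{p_x},\qquad h(v)=\|\psi_v-\psi_0\|_2 .$$
The function $h$ is continuous, even and subadditive, and $\langle\psi_x,\psi_y\rangle=1-h(x-y)^2/2$. Cauchy-Schwarz and the inequality $2-2(1-h^2/2)^N\le Nh^2$ give
$$\|\nu_x^{\otimes N}-\nu_y^{\otimes N}\|\le2\sqrt N\,h(x-y). \tag{5}$$

### 5.1 Proof of Theorem 2.1

Take $Y$ uniform on $B_R$. Finite $\chi^2$ information forces $\nu_x$ to be absolutely continuous with respect to the law of $Y+\xi$ for almost every $x\in B_R$. That law has a Lebesgue density, so $\nu$ has a density $p$.

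Let $U_r=\{v:h(v)<r\}$, an open neighbourhood of the origin.

**Lemma 5.1.** *There is $c_0\in(0,1)$ such that $h(v)\ge c_0\min(|v|,1)$ for all $v$. Moreover, $\mathrm{vol}(U_{kr})\ge k^d\,\mathrm{vol}(U_r)$ for all $r>0$ and all integers $k\ge1$.*

*Proof.* Choose $w\in(0,1]$ such that $|\hat p(\omega)|\ge1/2$ for $|\omega|\le w$. For $v\ne0$, take $\omega$ in the direction of $v$ with $|\omega|=w/\max(1,|v|)$. Then $\theta=\langle\omega,v\rangle=w\min(|v|,1)\le1$, and
$$\theta/4\le|e^{i\theta}-1|\,|\hat p(\omega)|\le\|p_v-p\|_1\le2h(v).$$
So $c_0=w/8$ works. By subadditivity, the Minkowski sum of $k$ copies of $U_r$ lies in $U_{kr}$. The second claim follows from the Brunn-Minkowski inequality. ∎

In particular, $U_r\subset B_{r/c_0}$ whenever $r\le c_0$.

**The construction.** Fix $0<\varepsilon\le c_0\min(1,R)/2$. By continuity there is $u$ with $h(u)=\varepsilon$, and Lemma 5.1 gives $|u|\le R/2$.

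Let $x_1,\dots,x_M$ be a maximal subset of $B_{R/2}$ with $h(x_i-x_j)\ge2\varepsilon$ for $i\ne j$. It is finite because $h$ is continuous. The sets $x_i+U_{2\varepsilon}$ cover $B_{R/2}$, so
$$M\ge\frac{\mathrm{vol}(B_{R/2})}{\mathrm{vol}(U_{2\varepsilon})}\ge c\,\varepsilon^{-d}. \tag{6}$$

The $2M$ points $x_i$ and $x_i+u$ lie in $B_R$ and are at mutual $h$-distance at least $\varepsilon$. For $m\le M$ and signs $e_i\in\{\pm1\}$, define
$$\mu=\frac1{2m}\sum_{i=1}^me_i\big([x_i+u]-[x_i]\big).$$
This measure is admissible. The group laws $P_1=2\mu^+$ and $P_0=2\mu^-$ are uniform on disjoint sets of $m$ points.

Decode the point from $N$ releases by maximum likelihood. If the true point is $x$, Markov's inequality for the square root of the likelihood ratio shows that another point $y$ has at least the same likelihood with probability at most
$$\langle\psi_x,\psi_y\rangle^N\le e^{-N\varepsilon^2/2}.$$
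The decoder therefore errs with probability at most $2me^{-N\varepsilon^2/2}$. Predicting the group of the decoded point gives, for every choice of signs,
$$\Delta_N(\mu)\ge1/2\qquad\text{whenever }N\ge2\varepsilon^{-2}\log(8m). \tag{7}$$

It remains to find signs that make $\Delta_1$ small. In the next two lemmas, the signs are independent and uniform.

**Lemma 5.2.** *For every $m\le M$, $E\,\Delta_1(\mu)\le\sqrt{K/(2m)}$.*

*Proof.* Let $y$ range over the $2m$ points, and put $q=\frac1{2m}\sum_yp_y$. Then
$$E\Delta_1\overset{(a)}\le\frac1{2m}\int\Big(\sum_yp_y^2\Big)^{1/2}\overset{(b)}\le\frac1{2m}\Big(\int\frac{\sum_yp_y^2}{q}\Big)^{1/2}\overset{(c)}\le\sqrt{\frac K{2m}}.$$
Here (a) bounds the first moment of the signed sum by its standard deviation and uses $(p_{x_i+u}-p_{x_i})^2\le p_{x_i+u}^2+p_{x_i}^2$. Step (b) is Cauchy-Schwarz, and (c) is (2) for the uniform law on the points. ∎

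**Lemma 5.3.** *For $m=M$,*
$$E\,\Delta_1(\mu)\le C\begin{cases}\varepsilon^{3/2},&d=1,\\ \varepsilon^2\log(1/\varepsilon),&d=2,\\ \varepsilon^2,&d\ge3.\end{cases}$$

*Proof.* Put $f_i=\psi_{x_i+u}-\psi_{x_i}$. Then $\|f_i\|_2=\varepsilon$ and $p_{x_i+u}-p_{x_i}=f_i^2+2\psi_{x_i}f_i$. Hence
$$\Delta_1\le\frac{\varepsilon^2}2+\frac1M\Big\|\sum_ie_i\psi_{x_i}f_i\Big\|_1. \tag{8}$$

We bound the last term by chaining. Let $r_j=2^{j+1}\varepsilon$, and let $J\ge0$ be the largest index with $r_J\le c_0$. For $0\le j\le J$, let $A_j$ be a maximal subset of $B_{R/2}$ with mutual $h$-distances at least $2r_j$. The sets $y+U_{r_j}$, for $y\in A_j$, are disjoint and lie in $B_{R/2+1}$. By Lemma 5.1 and (6),
$$|A_j|\le\frac{\mathrm{vol}(B_{R/2+1})}{2^{jd}\,\mathrm{vol}(U_{2\varepsilon})}\le C\,2^{-jd}M. \tag{9}$$

For $j<J$, assign to each $y\in A_j$ a parent $y'\in A_{j+1}$ with $h(y-y')<2r_{j+1}$, and put $g_{j,y}=\psi_y-\psi_{y'}$. For $y\in A_J$, put $g_{J,y}=\psi_y$. In all cases,
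$$\|g_{j,y}\|_2\le C2^j\varepsilon;$$
for $j=J$ this holds because $2r_J>c_0$.

Choose $\pi_0(i)\in A_0$ with $h(x_i-\pi_0(i))<4\varepsilon$, and let $\pi_{j+1}(i)$ be the parent of $\pi_j(i)$. Then
$$\psi_{x_i}=(\psi_{x_i}-\psi_{\pi_0(i)})+\sum_{j=0}^Jg_{j,\pi_j(i)}.$$
By Cauchy-Schwarz, the first term contributes at most $4\varepsilon^2$ to (8). For level $j$, let $m_y$ be the number of indices $i$ with $\pi_j(i)=y$. Then
$$\begin{aligned}
E\Big\|\sum_ie_i\,g_{j,\pi_j(i)}f_i\Big\|_1&\le\sum_{y\in A_j}\|g_{j,y}\|_2\;E\Big\|\sum_{i:\pi_j(i)=y}e_if_i\Big\|_2\\
&\le C2^j\varepsilon^2\sum_{y\in A_j}\sqrt{m_y}\\
&\le C2^j\varepsilon^2\sqrt{|A_j|M}.
\end{aligned}$$
Combining this with (8) and (9) gives
$$E\Delta_1\le C\varepsilon^2\sum_{j=0}^J2^{j(1-d/2)}.$$
Since $2^J\le1/\varepsilon$, the lemma follows. ∎

**Choice of $m$ and $\varepsilon$.** Take $m=\min(M,\lceil\varepsilon^{-\max(d,4)}\rceil)$. There are three cases.

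- If $m<M$, Lemma 5.2 gives $E\Delta_1\le C\varepsilon^{\max(d,4)/2}\le C\varepsilon^{2a_d}$.
- If $m=M$ and $d\ge4$, Lemma 5.2 and (6) give $E\Delta_1\le C\varepsilon^{d/2}$.
- If $m=M$ and $d\le3$, Lemma 5.3 applies.

In each case, some choice of signs gives $\Delta_1\le C\varepsilon^{2a_d}$, with an extra factor $\log(1/\varepsilon)$ when $d=2$. By (7), the same measure has $\Delta_N\ge1/2$ for some $N\le C\varepsilon^{-2}\log(1/\varepsilon)$.

Finally, take $\varepsilon=c\,\delta^{1/(2a_d)}$ if $d\ne2$, and $\varepsilon=c\sqrt{\delta/L}$ if $d=2$. For $c$ small enough, $\Delta_1\le\delta$, and the bound on $N$ is the one claimed. ∎

### 5.2 Proof of Theorem 2.2

After rescaling $R$, we may assume $\kappa=1$. Write $a=a_d$. The noise has density $p=E\varphi_V$, which is positive, radial and nonincreasing in the radius. With $\lambda=|\omega|^2/2$,
$$\hat p(\omega)=Ee^{-\lambda V}=E(1+\lambda)^{-a-T}=(1+\lambda)^{-a}\big(1+\log(1+\lambda)\big)^{-2}. \tag{10}$$

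**Lemma 5.4.** *The noise is $\chi^2$-bounded.*

*Proof.* Since $4a\ge d$, the function (10) is square integrable; the logarithm ensures convergence when $4a=d$. Hence $p\in L^2$.

For $|z|\le2R$, the denominator in (2) is at least $\inf_{B_{3R}}p>0$. For $|z|>2R$, we have $p(z-Y)\le p(z/2)$, so the integrand is at most $p(z/2)$. Therefore
$$K\le\frac{\|p\|_2^2}{\inf_{B_{3R}}p}+2^d<\infty.\qquad∎$$

**Lemma 5.5.** *There is $A<\infty$ such that $h(v)\le A|v|$ for all $v$.*

*Proof.* Suppose first that $d\ge2$, so that $a\ge1$. By (10),
$$E[1/V]=\int_0^\infty Ee^{-\lambda V}d\lambda\le\int_0^\infty\frac{d\lambda}{(1+\lambda)(1+\log(1+\lambda))^2}=1.$$
By Cauchy-Schwarz,
$$\langle\psi_v,\psi_0\rangle\ge E\int\sqrt{\varphi_V(y-v)\varphi_V(y)}\,dy=Ee^{-|v|^2/(8V)}\ge1-\frac{|v|^2}8.$$
Thus $h(v)\le|v|/2$.

Now let $d=1$, so that $a=3/4$. By (10), $\omega^2\hat p(\omega)^2=O(|\omega|^{-1}\log^{-4}|\omega|)$ at infinity, so $p$ has a weak derivative in $L^2$. Since $p$ is bounded below on $[-1,1]$, we get $\int_{-1}^1(p')^2/p<\infty$.

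For $|y|>1$, we have $p'(y)=-E[(y/V)\varphi_V(y)]$. Cauchy-Schwarz then gives
$$\int_{|y|>1}\frac{(p')^2}p\le E\int_{|y|>1}\frac{y^2}{V^2}\varphi_V(y)\,dy\le E\int\frac{y^4}{V^2}\varphi_V(y)\,dy=3.$$
Hence $(\sqrt p)'\in L^2$, and $h(v)\le|v|\,\|(\sqrt p)'\|_2$. ∎

**Lemma 5.6.** *For $0<s\le1/3$ and every admissible $\mu$,*
$$\|\mu*\varphi_{3s}\|_1\le Cs^{-a}\log^2(1/s)\,\Delta_1(\mu).$$

*Proof.* We invert the two factors of (10) separately. Fix an integer $m>a$, let $W\sim\mathrm{Gamma}(m-a)$, and put
$$k_1=E\big[(1-\tfrac12\nabla^2)^m\varphi_{s+W}\big].$$
Its Fourier transform is $(1+\lambda)^ae^{-s\lambda}$. By scaling, $\|(1-\frac12\nabla^2)^m\varphi_v\|_1\le C(1+v^{-m})$. Therefore
$$\|k_1\|_1\le C+C\int_0^\infty\frac{w^{m-a-1}}{(s+w)^m}\,dw\le Cs^{-a}.$$

Next, put
$$k_2=\varphi_s+\int_0^\infty(\varphi_s-\varphi_{s+w})\frac{e^{-w}}w\,dw.$$
Since $\log(1+\lambda)=\int_0^\infty(1-e^{-w\lambda})e^{-w}\,dw/w$, the Fourier transform of $k_2$ is $(1+\log(1+\lambda))e^{-s\lambda}$. The bound $\|\partial_v\varphi_v\|_1\le d/v$ gives
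$$\|\varphi_s-\varphi_{s+w}\|_1\le\min(2,\,wd/s).$$
Splitting the integral at $w=s$ and $w=1$ yields $\|k_2\|_1\le C\log(1/s)$.

By (10), $k_1*k_2*k_2*p=\varphi_{3s}$. The lemma follows from Young's convolution inequality, since $\|\mu*p\|_1=\Delta_1(\mu)$. ∎

Formula (1) defines a seminorm on all finite signed measures on $\mathbb R^d$, and this seminorm is bounded by $\|\cdot\|$. Replacing $\mu$ by $\mu*\varphi_{3s}$ moves each point $x$ to $x+\sqrt{3s}\,G$. By (5) and Lemma 5.5, this changes (1) by at most $2A\sqrt{3Nsd}$. With Lemma 5.6,
$$\Delta_N(\mu)\le2A\sqrt{3Nsd}+Cs^{-a}\log^2(1/s)\,\Delta_1(\mu).$$
Choosing $s=c\eta^2/N$ with $c$ small proves (4).

The lifetime $N^*=N^*(\delta)$ is finite by Theorem 2.1. Applying (4) with $\eta=1/4$ and $N=N^*$ gives
$$(N^*)^a\log^2(8N^*)\ge c/\delta.$$
If $N^*\ge\delta^{-1/a}$, the claimed bound holds. Otherwise $\log(8N^*)\le CL$, and it follows from the last display. ∎

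### 5.3 Proof of Theorem 3.1

After rescaling, we may assume $\sigma=1$ and $R=\rho$. The average of the releases is a sufficient statistic, so
$$\Delta_N(\mu)=\|\mu*\varphi_{1/N}\|_1 .$$
We use this formula to define $\Delta_N$ and $\Psi_N$ for all real $N\ge1$. Both are nondecreasing in $N$.

We need two standard facts about Gaussian space [18]. The first is the Hermite expansion. For $\mu$ supported in $B_r$ with $\|\mu\|\le1$,
$$F_\tau(y):=\int e^{\tau\langle x,y\rangle-\tau^2|x|^2/2}\mu(dx)=\sum_{j\ge0}\tau^jf_j(y).$$
Here $f_j$ is a polynomial of degree at most $j$, the variables $f_j(G)$ are orthogonal, and
$$Ef_j(G)^2=\frac1{j!}\iint\langle x,x'\rangle^j\mu(dx)\mu(dx')\le\frac{r^{2j}}{j!}. \tag{11}$$

A change of variables gives $\Delta_N=E|F_{\sqrt N}(G)|$. For real $k\ge b>0$, we have $\sum_{j\ge k}b^j/j!\le(eb/k)^k$. Hence, if $Nr^2\le2\ell$,
$$E\Big|\sum_{j\ge2\ell}N^{j/2}f_j(G)\Big|\le\Big(\frac{eNr^2}{2\ell}\Big)^{\ell}. \tag{12}$$

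The second fact is hypercontractivity: a polynomial $g$ of degree at most $k$, in any number of variables, satisfies $\|g(G)\|_4\le3^{k/2}\|g(G)\|_2$. Combined with Hölder's inequality $\|g(G)\|_2^3\le\|g(G)\|_1\|g(G)\|_4^2$, it gives
$$\|g(G)\|_2\le3^k\|g(G)\|_1. \tag{13}$$

**Lemma 5.7.** *For all $N\ge1$, $\Psi_N(\delta)\le(40N)^\ell\delta$.*

*Proof.* Since $\delta=(1+N_0)^{-\ell}$, the claim is trivial unless $40N<1+N_0$. In that case $\ell/\rho^2>38$, so $1+N_0\le2\ell/\rho^2$ and $N\rho^2\le2\ell$. With $r=\rho$, the right-hand side of (12) is then at most $(eN)^\ell\delta$. The same holds with $1$ in place of $N$.

Let $\Delta_1(\mu)\le\delta$, and put $g=\sum_{j<2\ell}f_j$. We use the inequality $x^\ell+y^\ell\le(x+y)^\ell$, valid for $x,y\ge0$ since $\ell\ge1$. By (12) with $N=1$,
$$\|g(G)\|_1\le\delta+e^\ell\delta\le4^\ell\delta.$$
By (13), $\|g(G)\|_2\le36^\ell\delta$. Orthogonality and (12) now give
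$$\Delta_N\le N^\ell\|g(G)\|_2+(eN)^\ell\delta\le(40N)^\ell\delta.\qquad∎$$

**Lemma 5.8.** *For $1\le M\le N$ and every admissible $\mu$, $\Delta_N\le2^{d/2}\Delta_M^{M/(2N)}$.*

*Proof.* For $\operatorname{Re}z>0$, let $\varphi_z(y)=(2\pi z)^{-d/2}e^{-|y|^2/(2z)}$, using the principal branch. These kernels depend analytically on $z$ in $L^1$ and form a convolution semigroup. Direct integration gives $\|\varphi_z\|_1=(|z|/\operatorname{Re}z)^{d/2}$.

Put $s=1/(2N)$ and $v=1/M$. For a measurable $f$ with $|f|\le1$, define
$$H(z)=(s/z)^{d/2}\int f\cdot(\mu*\varphi_z).$$
On the strip $s\le\operatorname{Re}z\le s+v$, we have $|H|\le1$. On its right boundary, $\mu*\varphi_z=(\mu*\varphi_v)*\varphi_{z-v}$, so
$$|H(z)|\le\Big(\frac s{|z|}\Big)^{d/2}\Delta_M\Big(\frac{|z-v|}s\Big)^{d/2}\le\Delta_M.$$
Hadamard's three-lines theorem gives $|H(2s)|\le\Delta_M^{s/v}$. Taking the supremum over $f$ proves the lemma. ∎

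**Upper bounds in (i) and (ii).** Lemma 5.7 gives the upper bound in (i).

For (ii), put $M=\max(1,(1+N_0)/80)$, so that $N_0/80\le M\le N_0$. If $\Delta_1\le\delta$, then $\Delta_M\le2^{-\ell}$. This follows from $\delta\le2^{-\ell}$ when $M=1$, and from Lemma 5.7 otherwise. For $N\ge N_0$, Lemma 5.8 gives $\Delta_N\le2^{d/2-\ell N_0/(160N)}$. Hence
$$\Psi_N(\delta)\le2^{-\ell N_0/(320N)}\qquad\text{for }N_0\le N\le\frac{\ell N_0}{160d}. \tag{14}$$

**Measures that pass the certificate.** For the lower bounds, put
$$r^2=\frac{2\ell}{e(1+N_0)}\le\min(\rho^2,2\ell).$$
Suppose that $\mu$ is supported in $B_r$, has $\|\mu\|=1$, and annihilates every polynomial of degree less than $2\ell$. Then $\mu$ is admissible, and (11) shows that $f_j=0$ for $j<2\ell$. By (12),
$$\Delta_1(\mu)\le\Big(\frac{er^2}{2\ell}\Big)^\ell=\delta. \tag{15}$$

**Lower bounds in (i) and (ii).** Let $k=\lceil2\ell\rceil$, so that $k\le2\ell+1\le3\ell$. Fix a unit vector $u$ and take
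$$\mu=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\Big[\frac{(2j-k)r}{k}\,u\Big].$$
This is a finite difference of order $k$, so (15) applies.

At the frequency $\omega=(k\theta/r)u$, we have $|\hat\mu(\omega)|=|\sin\theta|^k$. Also, $k^2/(2r^2)\le13\ell N_0$. Since the $L^1$ norm dominates the Fourier transform,
$$\Delta_N\ge|\sin\theta|^k\,e^{-13\ell N_0\theta^2/N}\qquad\text{for all }\theta.$$
The choice $\theta=\pi/2$ gives the lower bound in (ii).

For $N\le N_0$, take $\theta=\sqrt{N/N_0}$. Using $\sin\theta\ge\theta/2$, $N_0\le1+\ell\le e^\ell$ and $N_0^{-\ell}\ge\delta$, we obtain
$$\Delta_N\ge8^{-\ell}(N/N_0)^{\ell+1/2}e^{-13\ell}\ge(e^{-16}N)^\ell\delta.$$
This is the lower bound in (i).

**Proof of (iii).** Work in a subspace of dimension $D=\min(d,\lceil\ell\rceil)\le2\ell$. The polynomials of degree less than $2\ell$ on this subspace form a vector space of dimension at most
$$\binom{\lfloor2\ell\rfloor+D}{D}\le\Big(\frac{4e\ell}D\Big)^D<\Big(\frac{11\ell}D\Big)^D.$$

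Put $b=rD/(11\ell)$. By comparing volumes, a maximal $b$-separated subset of the $D$-dimensional ball of radius $r$ has at least $(r/b)^D=(11\ell/D)^D$ points. It therefore carries a nonzero signed measure $\mu$ that annihilates all these polynomials. Normalize it so that $\|\mu\|=1$. Then (15) applies, and the laws $P_1=2\mu^+$ and $P_0=2\mu^-$ have disjoint supports.

Project the average of $N$ releases onto the subspace, and decode to the nearest point of the separated set. An error requires the projected noise to have norm at least $b/2$. If $N\ge32D/b^2$, this has probability at most
$$P(\chi^2_D\ge8D)\le e^{-2D}\,Ee^{\chi_D^2/4}=(\sqrt2\,e^{-2})^D\le4^{-D}.$$
Hence $\Delta_N\ge1-2\cdot4^{-D}\ge1-2^{-\min(d,\ell)}$. The required number of releases is
$$\frac{32D}{b^2}=\frac{16\cdot121\,e\,(1+N_0)\,\ell}{D}\le CN_0\Big(1+\frac\ell d\Big).\qquad∎$$

### 5.4 Proof of Corollary 3.1

Since $\min(d,\ell)\ge1$, Theorem 3.1(iii) gives the upper bound on $N^*$.

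For the lower bound, Lemma 5.7 gives $(40N^*/(1+N_0))^\ell\ge1/2$, and hence $N^*\ge N_0/80$. This suffices when $\ell<640d$.

When $\ell\ge640d$, apply (14) at $N=\ell N_0/(640d)$. It gives $\Psi_N(\delta)\le4^{-d}<1/2$. By monotonicity in $N$, we conclude that $N^*>\ell N_0/(640d)$. ∎

## References

[1] X. Gitiaux and H. Rangwala. Learning smooth and fair representations. arXiv:2006.08788, 2020.

[2] Z. Goldfeld, K. Greenewald, Y. Polyanskiy and J. Weed. Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576, 2019.

[3] R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.

[4] N. Jovanović, M. Balunović, D. I. Dimitrov and M. Vechev. FARE: Provably fair representation learning with practical certificates. *ICML*, 2023.

[5] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *IEEE Transactions on Information Theory*, 2017.

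[6] C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.

[7] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 2014.

[8] H. J. Asghar and D. Kaafar. Averaging attacks on bounded noise-based disclosure control algorithms. arXiv:1902.06414, 2019.

[9] S. K. Leung-Yan-Cheong and M. E. Hellman. The Gaussian wire-tap channel. *IEEE Transactions on Information Theory*, 1978.

[10] F. P. Calmon, Y. Polyanskiy and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. arXiv:1512.06429, 2015.

[11] A. Teh and Y. Polyanskiy. Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735, 2023.

[12] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.

[13] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

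[14] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

[15] D. B. Madan and E. Seneta. The variance gamma (V.G.) model for share market returns. *Journal of Business*, 1990.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
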